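# Pathwise bias and variance expansions for iterated density estimators with varying bandwidth and location

Claude

*Autonomous unpublished manuscript*

**Summary.** We study kernel density estimators on $\mathbb R^d$ computed in a fixed number of steps, where each estimate determines the widths, weights and centres of the kernels in the next. The kernel is compactly supported and sufficiently smooth, and we work on compact sets where the density is positive. Hössjer (1996) expanded such estimators for $d=1$, fixed centres and non-random bandwidths of a common order. We prove an expansion that holds for every sample whose local discrepancy is small, with a linearization error quadratic in that discrepancy. The bandwidths may have unrelated orders, except that a step which differentiates its pilot may not use a bandwidth of larger order than an earlier one. For independent data the expansion is uniform over all such bandwidths with $\max h_k\to0$ and $n\min h_k^d/\log n\to\infty$. The leading bias term, of order $s$, needs only $s$ continuous derivatives of the density. For bandwidths of non-increasing order we characterize asymptotic equivalence with the ideal estimator. The results decide two conjectures of Hössjer and solve his problem on varying location estimators.

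*Mathematics Subject Classifications:* 62G07, 62G20

## 1 Introduction

Let $X_1,\dots,X_n$ be a sample from a density $f$ on $\mathbb R^d$, with empirical measure $F_n$. The bias of a kernel estimate can be reduced, without giving up a non-negative kernel $K$, by letting a pilot estimate $g$ modify the contribution of each observation. We describe the $k$th such modification by

$$\phi_k(x,z;g)=\frac{Q_k}{h_k^d}\,K\Big(P_k\,\frac{x-z}{h_k}-S_k\Big),\qquad T_k(g,\mu)(x)=\int\phi_k(x,z;g)\,\mu(dz).\tag{1.1}$$

The scale $P_k$, the weight $Q_k$ and the vector shift $S_k$ are functionals evaluated at $(x,z,h_k;g)$. They may involve $q_k$ derivatives of $g$. A function in the second argument of $T_k$ stands for the measure with that density. We take $P_1=Q_1=1$, $S_1=0$, $q_1=0$, so that the first step needs no pilot, and put

$$\hat f_k=T_k(\hat f_{k-1},F_n),\qquad f_k=T_k(f_{k-1},f),\qquad k=1,\dots,t.\tag{1.2}$$

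Thus $f_t$ is the non-stochastic part of the estimator $\hat f_t$.

Table 1 gives examples. They include the estimator of Abramson (1982), the transformation estimator (TKDE) of Ruppert and Cline (1994), its Taylor approximation (TTKDE; Hössjer and Ruppert 1994), and the estimators of Jones, Linton and Nielsen (1995), Samiuddin and El-Sayyad (1990) and Jones, McKay and Hu (1994).

**Table 1.** Functionals for $d=1$, before clipping. Here $\mu_j=\int y^jK(y)\,dy$.

| Estimator | $P$ | $Q$ | $S$ | $q_k$ | Order |
|---|---|---|---|---|---|
| Nearest neighbour type | $g(x)$ | $g(x)$ | 0 | 0 | 2 |
| Abramson | $g(z)^{1/2}$ | $g(z)^{1/2}$ | 0 | 0 | 4 |
| TKDE | $\int_0^1g(x+u(z-x))du$ | $g(x)$ | 0 | 0 | $\infty$ |
| Jones–Linton–Nielsen | 1 | $g(x)/g(z)$ | 0 | 0 | $\infty$ |
| Quadratic TTKDE | $\sum_{j=0}^2\frac{(z-x)^jg^{(j)}(x)}{(j+1)!}$ | $g(x)$ | 0 | 2 | 4 |
| Samiuddin–El-Sayyad | 1 | 1 | $\frac{\mu_2hg'(z)}{2g(z)}$ | 1 | 4 |
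| Jones–McKay–Hu | $g(z)^{1/2}\big/\{1-\frac{\mu_4h^2}{24\mu_2}(1/g)''(z)\}$ | $P$ | 0 | 2 | 6 |

The closest earlier work is Hössjer (1996), cited below as H. Its Theorem 5.1 gives

$$\hat f_t=f+b_t+W_t+o(h^{s(t)})+O\big((nh)^{-1/2}n^{-\varepsilon}\big)\tag{1.3}$$

for some $\varepsilon>0$. Here $b_t$ is a bias term of order $h^{s(t)}$, and $W_t$ is a centred average of independent variables. That theorem assumes $d=1$, $S_k=0$, and functionals that do not depend on $h$. The bandwidths are non-random and have a common order $h$, with $n^{-1+\varepsilon'}\ll h\ll n^{-\varepsilon'}$ for some $\varepsilon'>0$. The density must have more than $s(t)+\sum q_k$ derivatives.

H makes two conjectures about bandwidths of unequal orders (Remarks 7.1 and 7.2). It also asks, in Sect. 8, for a theory that includes varying location and scale.

The later results known to us concern particular estimators. Giné and Sang (2010, 2013) obtained optimal uniform rates for two-step square root law estimators with prescribed bandwidth sequences. They treat order four on $\mathbb R^d$ and order six on the line. Nakarmi and Sang (2018) proved a central limit theorem for order four. Uniformity in the bandwidth is known for ideal estimators (Mason and Swanepoel 2011). Following Hall and Marron (1988), H and the papers on estimated pilots rely on $U$-statistics.

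We treat the whole class (1.1) in every dimension. Write $\bar h=\max h_k$, $\underline h=\min h_k$ and

$$\delta_n=\{\log n/(n\underline h^d)\}^{1/2}.$$

For independent data, under the conditions of Sect. 5 and for $f\in C^{s(t)}$, we obtain

$$\hat f_t=f+b_t+W_t+o(\bar h^{s(t)})+O(\bar h\delta_n+\delta_n^2)\tag{1.4}$$

almost surely, uniformly in the location and the bandwidths, as $\bar h+\delta_n\to0$. When all $q_k=0$, no relation between the bandwidths is needed. Otherwise the restriction stated in the Summary applies, and Example 6.4 shows that it cannot be deleted.

Formula (1.4) follows from a deterministic inequality, whose proof uses no $U$-statistics. Its basic tool is the integration by parts behind the Koksma–Hlawka inequality (Hlawka 1961). For linear kernel estimates, the use of local oscillations of $F_n$ is classical; see Stute (1984). We show that the same quantity controls every nonlinear term of the iteration.

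Sections 2–4 define the bias orders, bias terms and effective kernels. Section 5 contains the conditions and main results, and Sect. 6 gives examples. Section 7 treats equivalence with the ideal estimator. The proofs are in the appendices.

We write $K_h=h^{-d}K(\cdot/h)$, $q=\sum_kq_k$ and

$$\|g\|_{r,\lambda}=\max_{|a|\le r}\lambda^{|a|}\sup|\partial^ag|,$$

with the supremum over a set that will be specified. Gateaux derivatives with respect to the pilot are denoted by $dU$ and $d^2U$, and $d^0U=U$. The constant $C$ may differ between occurrences.

## 2 The ideal estimator and its order

In this section and the next, all functions are smooth and the pilots are positive. The ideal estimator at step $k$ is $T_k(f,F_n)$. Its mean is $T_k(f,f)$, but it pays to keep the two arguments separate. Lemma B.1 gives an expansion $T_k(g,\eta)\sim\sum_ih_k^i\Gamma_{ki}(g,\eta)$, where

$$\Gamma_{ki}(g,\eta)(x)=\sum_{|a|+j=i}\frac1{a!\,j!}\,\partial_z^a\partial_h^j\Big[\frac{Q_k\,\eta(z)}{P_k^{d+|a|}}\int(y-S_k)^aK(y)\,dy\Big]_{z=x,\,h=0}.\tag{2.1}$$

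Formulas of this kind are due to Hall (1990), McKay (1993) and Jones et al. (1994). Under our conditions $\Gamma_{k0}(g,\eta)=\eta$, and the odd coefficients vanish.

The *order* $m_k\in\{2,4,\dots,\infty\}$ is the least $i>0$ for which $\Gamma_{ki}(g,g)$ does not vanish identically in $g$. Only pilots in the unclipped range specified in Sect. 5 are considered here. For finite $m_k$, put $\gamma_k=\Gamma_{k,m_k}(f,f)$. Note that $m_1=2$.

## 3 Formulas for the bias

Since $T_k$ is linear in its second argument,

$$f_k-f=D_k(f_{k-1}-f)+\iota_k,\tag{3.1}$$

where

$$D_k\eta=\eta-T_k(f_{k-1},\eta),\qquad \iota_k=T_k(f_{k-1},f_{k-1})-f_{k-1}.$$

The first term in (3.1) is a residual, as in twicing (Stuetzle and Mittal 1979). The second is the bias that the ideal estimator would have if the pilot were the true density.

This leads to the second order differential operators $B_k\eta=-\Gamma_{k2}(f,\eta)$, and to

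$$w_j=m_j+2(t-j),\qquad H_j=h_j^{m_j}h_{j+1}^2\cdots h_t^2,\qquad \beta_j=B_t\cdots B_{j+1}\gamma_j .\tag{3.2}$$

The last two are defined when $m_j<\infty$. The bias created at step $j$ reaches step $t$ as $H_j\beta_j$. We put

$$s(t)=\min_jw_j,\qquad b_t=\sum_{j:\,w_j=s(t)}H_j\beta_j.\tag{3.3}$$

Equivalently, $s(1)=2$ and $s(k)=m_k\wedge(s(k-1)+2)$.

If $m_k\ge4$, differentiation of the identity $\Gamma_{k2}(g,g)=0$ gives

$$\frac{\partial}{\partial\theta}\Gamma_{k2}(g+\theta\eta,g)\Big|_{\theta=0}=-\Gamma_{k2}(g,\eta).\tag{3.4}$$

The left side is the operator in H, formula (3.10). Hence (3.3) agrees with the bias term of H on the class treated there, although it involves no functional derivatives.

For limited smoothness we need truncated products. Regard $H_j$ as a product of $w_j$ bandwidths, with $h_j$ repeated infinitely often if $m_j=\infty$. Let $H_j^{(s)}$ be the product of the $s\wedge w_j$ *smallest* factors.

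## 4 Formulas for the effective kernels

Let $\nu=F_n-f$. The part of $\hat f_k-f_k$ that is linear in $\nu$ is given by $V_0=0$ and

$$V_k=T_k(f_{k-1},\nu)+dT_k(f_{k-1},f)(V_{k-1}).\tag{4.1}$$

To simplify it at a point $x$, replace $f$ by the constant $c=f(x)$. Let $\alpha_k=\alpha_k(c)$ be the value of $P_k$ at this constant pilot, and put $A_k=dT_k(c,c)$. Explicitly,

$$A_k\eta(x')=c\int\big\{dQ_k\,K(\alpha_kv)+\alpha_k^d\,(v\,dP_k+dS_k)\cdot\nabla K(\alpha_kv)\big\}\,dv,\tag{4.2}$$

where the derivatives are taken at $(x',x'+h_kv,h_k;c)$ in the direction $\eta$. Then (4.1) becomes

$$\bar W_0=0,\qquad\bar W_k=K_{h_k/\alpha_k}*\nu+A_k\bar W_{k-1}.\tag{4.3}$$

The main stochastic term is $W_t(x)=\bar W_t(x)$. Replacing $\nu$ by a unit mass at $u$ gives the effective kernel $L_t(x,u)$, and

$$W_t(x)=\frac1n\sum_{i=1}^nL_t(x,X_i)-\int L_t(x,u)f(u)\,du.$$

On the class of H, this is the recursion (4.8) of that paper.

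## 5 Conditions and main results

Fix $t$, a compact set $\Omega\subset\mathbb R^d$ and a compact interval $J\subset(0,\infty)$.

**(i)** $K$ is even, non-negative and compactly supported, with integral one. It has $N=q+2d$ continuous derivatives.

**(ii)** $f(\Omega)\subset J$, and $f$ is continuous on a compact neighbourhood $\Omega'$ of $\Omega$. Smoothness classes for $f$ refer to $\Omega'$.

**(iii)** If $q_k\ge1$, then $h_k\le C_0h_j$ for all $j<k$, where $C_0\ge1$ is fixed.

**(iv)** The functionals at step $k$ depend on $g$ only through its derivatives of order at most $q_k$ on the segment $[x,z]$. They are clipped so that $P_k\ge\chi_0$ and $|S_k|\le1/\chi_0$ for all arguments, with $\chi_0>0$.

The other conditions concern only pilots that are locally almost constant. Fix $0<\varepsilon_0<\min J$. Call $(x,z,h;g)$ *admissible* if $\rho=|x-z|+|h|<1$ and $\|g-c\|_{q_k,\rho}<\varepsilon_0$ on $[x,z]$ for some $c\in J$. The next two conditions, and the definition of $m_k$, refer to admissible arguments. The letter $U$ stands for $P_k$, $Q_k$ or a component of $S_k$.

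**(v)** $P_k$ and $Q_k$ are even in $h$, and $S_k$ is odd in $h$. For some function $\alpha_k$,

$$(P_k,Q_k,S_k)=\big(\alpha_k(g(x)),\,\alpha_k(g(x))^d,\,0\big)$$

whenever $g$ is constant or $(z,h)=(x,0)$. At $(x,x,0)$, a derivative of $U$ of order $i$ in $(x,z,h)$ depends on $g$ only through its derivatives of order at most $i$ at $x$.

**(vi)** For each $r\ge0$, and for pilots and directions in $C^{r+q_k}$, the derivatives $\partial^a_{x,z,h}d^jU$ exist for $|a|\le r$ and $j\le2$. They are linear in each direction, and continuous in $(x,z,h)$ and along finite-dimensional affine families of pilots. For every $M$,

$$|\partial^a_{x,z,h}\,d^jU(x,z,h;g)(\eta_1,\dots,\eta_j)|\le C(r,M)\,\lambda^{-|a|}\prod_{i\le j}\|\eta_i\|_{r+q_k,\lambda}\tag{5.1}$$

provided $0<\lambda\le1$, $\|g\|_{r+q_k,\lambda}\le M$ and, when $q_k\ge1$, $\rho\le M\lambda$. The norms are taken over $[x,z]$.

By the chain rule, (vi) holds for any smooth function of finitely many quantities

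$$h^j(z-x)^b\int_0^1\partial^ag(x+u(z-x))\,\sigma(du),\qquad j+|b|=|a|\le q_k,$$

where $\sigma$ is a finite measure. For small $\varepsilon_0$, all entries of Table 1 satisfy (iv)–(vi), after a clipping that leaves admissible arguments alone. So do the $d$-variate Jones–Linton–Nielsen and Abramson functionals, the latter with $Q=g(z)^{d/2}$.

By (2.1) and (v), $\beta_j(x)$ involves the derivatives of $f$ at $x$ only up to order $w_j$. It is therefore defined for $f\in C^{w_j}$, by means of the Taylor polynomial at $x$.

Suppose $K$ vanishes outside $|y|\le C_1$. Choose $R\ge2\sqrt d$ with $\chi_0R/2-1/\chi_0>C_1$. Then

$$\phi_k(x,z;g)=0\quad\text{if }|x-z|\ge Rh_k/2,\tag{5.2}$$

whatever the pilot. Let $\mathcal N$ be the closed ball with centre $x$ and radius $(t+1)R\bar h$. Define

$$\omega_s=\max_{|a|=s}\,\sup_{\mathcal N}|\partial^af-\partial^af(x)|,\qquad \Delta(\sigma)=\underline h^{-d}\sup_I|\sigma(I)|,$$

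where $I$ ranges over the boxes $\prod(a_i,b_i]\subset\mathcal N$ with sides at most $\underline h$. We write $\omega=\omega_0$ and call $\Delta=\Delta(F_n-f)$ the *local discrepancy*.

**Theorem 5.1** *Assume* (i)–(vi). *There are $\varepsilon,C>0$, depending only on $d,t,K,J,C_0$ and the functionals, with the following properties.*

(a) *For any points $X_1,\dots,X_n$, any $x\in\Omega$ and any bandwidths with $\bar h+\omega+\Delta\le\varepsilon$, we have at $x$*

$$|\hat f_t-f_t-V_t|\le C\Delta^2,\qquad|V_t-W_t|\le C\omega\Delta,\qquad|V_t|+|W_t|\le C\Delta.\tag{5.3}$$

(b) *Let the data be i.i.d. with density $f$. For non-random bandwidths with $\bar h+\omega\le\varepsilon$,*

$$EW_t(x)^2\le\frac{C}{n\underline h^d},\qquad E\{V_t(x)-W_t(x)\}^2\le\frac{C\omega^2}{n\underline h^d}.\tag{5.4}$$

*For each $A>0$ there is also a constant $C_A=C_A(f,\Omega')$ such that, for large $n$, with probability at least $1-n^{-A}$, the bound $\Delta\le C_A\delta_n$ holds simultaneously for all $x\in\Omega$ and all bandwidths with $\bar h$ sufficiently small and $\delta_n\le1$.*

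**Theorem 5.2** *Assume* (i)–(vi). *The following bounds hold on $\Omega$ when $\bar h$ is sufficiently small. The constants may also depend on the integer $s$ and on the norm of $f$ in the stated class.*

(a) *If $s\ge0$ and $f\in C^s$, then*

$$\Big|f_t-f-\sum_{w_j\le s}H_j\beta_j\Big|\le C\Big\{\bar h\sum_{w_j\le s}H_j+\bar h^s(\omega_s+\bar h)\Big\}.\tag{5.5}$$

(b) *Let $s\ge1$. If $f\in C^{s+q+t}$, or if both $f$ and $K$ are in $C^{s+q}$, then*

$$\Big|f_t-f-\sum_{w_j<s}H_j\beta_j\Big|\le C\Big\{\bar h\sum_{w_j<s}H_j+\sum_{w_j\ge s}H_j^{(s)}\Big\}.\tag{5.6}$$

Part (a) uses no derivatives beyond order $s$. Part (b) is designed for bandwidths of different orders. It shows that the available smoothness can be spent on the smallest ones.

Taking $s=s(t)$ in (5.5) and applying the Borel–Cantelli lemma, we arrive at the expansion announced in the introduction.

**Corollary 5.3** *Assume* (i), (ii), (iv)–(vi), *i.i.d. data and $f\in C^{s(t)}$. Let $\mathcal H_n$ be sets of bandwidth vectors satisfying* (iii), *on which $\bar h+\delta_n\to0$ uniformly. Then* (1.4) *holds almost surely, uniformly over $\Omega\times\mathcal H_n$. The term $o(\bar h^{s(t)})$ is non-random.*

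*Remark 5.1.* Theorem 5.1 of H is a special case. For $d=1$, condition (i) asks for $q+2$ derivatives of $K$, as H does; we take them to be continuous. The truncations of H give (iv), and they are inactive at admissible arguments if $\varepsilon_0$ is small. Its product rule (x), applied to $g+\theta_1\eta_1+\theta_2\eta_2$, gives (5.1). The same rule applied to constants, together with its conditions (vi) and (ix), gives (v).

In that class the product rule also bounds $\hat f_t$ deterministically by a power of $n$. The same is true of $f_t$ and $W_t$. Taking $A$ large in Theorem 5.1(b), we get for every $p<\infty$

$$\Big\|\sup_\Omega|\hat f_t-f_t-W_t|\Big\|_{L^p}=O(\bar h\delta_n+\delta_n^2).$$

Under the bandwidth conditions of H, this implies the remainder estimate in (1.3).

*Remark 5.2.* Corollary 5.3 allows any data-driven choice of bandwidths in $\mathcal H_n$. Theorem 5.1(a) assumes no independence, so any bound on $\Delta$ for dependent data yields an expansion for such data.

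*Remark 5.3.* Let the data be i.i.d., let $f$ be Hölder of order $0<\kappa\le s(t)$, and take all $h_k\asymp(\log n/n)^{1/(2\kappa+d)}$. Apply (5.5) with $s$ the largest integer below $\kappa$. Every estimator in the class then attains the optimal uniform rate,

$$\sup_\Omega|\hat f_t-f|=O\big((\log n/n)^{\kappa/(2\kappa+d)}\big)\quad\text{a.s.}$$

Giné and Sang (2013) obtained this rate for their estimators with $\kappa=4$, and with $\kappa=6$ when $d=1$.

## 6 Examples

In this section $d=1$, $c=f(x)$ and $\tilde K(y)=K(y)+yK'(y)$. All effective kernels have the form $L_k(x,u)=\bar K_k(x-u)$, with $\bar K_1=K_{h_1}$.

*Example 6.1.* Varying location and scale. For real $\kappa$ take

$$P=Q=g(z)^\kappa,\qquad S=\tfrac12\mu_2h\,g(z)^{\kappa-1}(g^{1-2\kappa})'(z).$$

These estimators belong to the family of Jones et al. (1994). The value $\kappa=0$ gives the Samiuddin–El-Sayyad estimator, and $\kappa=1/2$ gives Abramson's. From (2.1),

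$$B_k\eta=-\tfrac12\mu_2\{f^{1-2\kappa}(\eta/f)'\}'.$$

Since $B_kf=0$, the order is at least four. With $\lambda=h_k/c^\kappa$, formula (4.2) gives

$$\bar K_k=K_\lambda+\kappa\,\tilde K_\lambda*\bar K_{k-1}-\tfrac12(1-2\kappa)\mu_2\lambda^2\,K_\lambda*\bar K_{k-1}''.$$

Together with (3.3), these are the recursions requested in Sect. 8 of H.

*Example 6.2.* For the last row of Table 1, we have $s(k)=2k\wedge6$ and $B_k\eta=-\frac12\mu_2(\eta/f)''$. With $\lambda=h_k/c^{1/2}$,

$$\bar K_k=K_\lambda+\tilde K_\lambda*\Big(\frac12\bar K_{k-1}-\frac{\mu_4\lambda^2}{24\mu_2}\bar K_{k-1}''\Big).$$

*Example 6.3.* The quadratic remainder is attained. Use a nearest neighbour type second step, with $K\in C^3$, $h_1=h_2=h=n^{-a}$, $0<a<1$, and $f=1$ near $x$. With probability tending to one,

$$\hat f_2(x)=1+K_{h/g}*\nu(x),\qquad g=1+K_h*\nu(x).$$

Also $f_2(x)=1$ and $V_2(x)=K_h*\nu(x)$. Taylor expansion in $g$ and Lemma A.1 give

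$$(\hat f_2-f_2-V_2)(x)=(K_h*\nu)(x)\,(\tilde K_h*\nu)(x)+O(\Delta^3).$$

After multiplication by $nh$, this converges in law to a product of two normal variables with positive variances. The exponent 2 in (5.3) is therefore best possible.

*Example 6.4.* Remark 7.2 of H conjectures that $W_t=O_p((n\underline h)^{-1/2})$ in general. By (5.4), this is true under (iii). In particular it holds for arbitrary bandwidth orders when no step differentiates its pilot.

Without (iii) it is false. For the quadratic TTKDE, (4.2) gives

$$\bar K_2=K_{h_2/c}-\frac{\mu_2h_2^2}{2c^2h_1^2}(K'')_{h_1},$$

as in Table 4 of H. Let $h_2\to0$, $h_1=o(h_2)$ and $nh_1\to\infty$. The second term dominates, and $(h_1/h_2)^2(nh_1)^{1/2}W_2(x)$ has a non-degenerate normal limit.

## 7 Equivalence with the ideal estimator

In this section $t\ge2$, the data are i.i.d., and $4\le m=m_t<\infty$. The bandwidths are non-random and satisfy

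$$h_k\le C_0h_j\ \ (j<k),\qquad h_1\to0,\qquad nh_t^d/\log^2n\to\infty,\qquad nh_t^{2m+d}=O(1).\tag{7.1}$$

This includes the optimal order $h_t\asymp n^{-1/(2m+d)}$. Put $\tau_n=(nh_t^d)^{-1/2}$ and $W_t^{\rm id}(x)=K_{h_t/\alpha_t(f(x))}*\nu(x)$. As in H, we compare $\hat f_t$ with the leading terms of the ideal estimator. We say that *equivalence holds at $x$* if

$$\hat f_t(x)=f(x)+h_t^m\gamma_t(x)+W_t^{\rm id}(x)+o_p(\tau_n).$$

**Theorem 7.1** *Assume* (i)–(vi), (7.1) *and $f\in C^m$, and put $e_n=f_t-f-h_t^m\gamma_t$. Equivalence holds at $x\in\Omega$ if and only if*

$$h_t/h_{t-1}\to0\quad\text{and}\quad e_n(x)=o(\tau_n).\tag{7.2}$$

*If $f\in C^\infty$ and all orders are finite, then*

$$e_n(x)=\sum_{j<t}H_j\{\beta_j(x)+o(1)\}+o(\tau_n).\tag{7.3}$$

*Moreover, whenever $\bar h+\omega+\Delta\le\varepsilon$,*

$$|\hat f_t-f_t-W_t^{\rm id}|\le C\Delta\,(\Delta+\omega+h_t/h_{t-1}).\tag{7.4}$$

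Among the ratios between bandwidths, only the last one decides whether the stochastic part is ideal. The next result proves the conjecture in Remark 7.1 of H, that equivalence is possible with $h_1\gg\dots\gg h_{t-1}$.

**Corollary 7.2** *In Theorem 7.1, let $s(t-1)\ge m$ and $h_t=o(h_{t-1})$. Equivalence holds at every point of $\Omega$ in each of the following cases:*

(a) *$f\in C^{m+1}$ and $h_1^{m+1}=O(h_t^m)$;*

(b) *the smoothness condition of Theorem 5.2(b) holds with $s=m+2$, and $h_1^m=o(h_t^{m-2})$.*

Indeed, $w_j\ge m+2$ for $j<t$. In case (a), use (5.5) with $s=m+1$. In case (b), use (5.6) and the bound $H_j^{(m+2)}\le Ch_t^2h_1^m$ for $j<t$. Both give $e_n=o(h_t^m)=o(\tau_n)$.

In the next two examples, $f\in C^\infty$, $h_t\asymp n^{-1/(2m+d)}$ and $\beta_1(x)\ne0$.

*Example 7.1.* Take $t=3$ and $m_2=m_3=4$, for instance two Abramson steps, and let $h_2=o(h_1)$. Then $H_2=o(H_1)$ and $H_1=h_1^2h_2^2h_3^2$. Equivalence holds at $x$ exactly when

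$$h_1h_2\ll h_3\ll h_2.$$

*Example 7.2.* Let $m_2=\dots=m_t=m$. By Corollary 7.2, $m/2+1$ steps suffice for equivalence. Under (7.1), fewer steps never do. To see this, let $t\le m/2$ and $h_t=o(h_{t-1})$. Then $H_1/h_t^m\to\infty$, while $H_j/H_1\le Ch_j^{m-2j}\to0$ for $1<j<t$. By (7.3), the second condition in (7.2) fails.

## 8 Outlook

Our constants depend on $t$ and on a positive lower bound for $f$. The results therefore do not cover a growing number of steps or the tails of the density.

The stochastic bounds are stated in terms of the smallest bandwidth. An Abramson step averages a strongly undersmoothed pilot, and $V_t$ can then be much smaller than $\Delta$, as in Hall and Marron (1988) and Giné and Sang (2013). The first inequality of (5.3) still applies in that situation, but the other two need not be sharp.

## Appendix A. Proof of Theorem 5.1

We call the point of estimation $x_0$ and put $c=f(x_0)$. We prove (a) in a form that will also be needed for the bias. The function $f$ may be any measurable function with $c\in J$ and small $\omega$. The measure $F_n$ may be replaced by any non-negative measure $\mu$ that is finite on $\mathcal N$, with $\nu=\mu-f$.

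Let $\mathcal N_k$ be the closed ball with centre $x_0$ and radius $(t-k+1)R\bar h$. Put

$$\lambda_k=\min(h_1,\dots,h_k),\qquad\lambda_0=h_1,\qquad r_k=q_{k+1}+\dots+q_t.$$

Write $[g]_{k,r}$ for $\|g\|_{r,\lambda_k}$ taken over $\mathcal N_k$. By (5.2), step $k$ on $\mathcal N_k$ uses the pilot only on $\mathcal N_{k-1}$.

**Lemma A.1** *Let $k\ge1$ and $x\in\mathcal N_k$. Suppose that $\psi$ vanishes outside the ball with centre $x$ and radius $Rh_k/2$. For a finite signed measure $\sigma$ on $\mathcal N$,*

$$\Big|\int\psi\,d\sigma\Big|\le Ch_k^d\,\Delta(|\sigma|)\sup|\psi|,\qquad\Big|\int\psi\,d\sigma\Big|\le Ch_k^d\,\Delta(\sigma)\|\psi\|_{d,\underline h}.$$

*The second inequality assumes $\psi\in C^d$.*

*Proof.* The ball is covered by $O((h_k/\underline h)^d)$ cubes of side $\underline h$ that meet it. They lie in $\mathcal N$ because $R\ge2\sqrt d$. This proves the first inequality.

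For the second, use a smooth partition of unity at scale $\underline h$. It splits $\psi$ into $O((h_k/\underline h)^d)$ pieces $\psi_I$, each supported in the interior of such a cube $I=(a,b]$, with $\|\psi_I\|_{d,\underline h}\le C\|\psi\|_{d,\underline h}$. By Fubini's theorem,

$$\int\psi_I\,d\sigma=\int_I\partial_1\cdots\partial_d\psi_I(y)\;\sigma((y,b])\,dy.$$

The right side is at most $C\underline h^d\Delta(\sigma)\|\psi\|_{d,\underline h}$ in absolute value. Summing over $I$ completes the proof. □

Call a pilot $g$ *$r$-regular* at step $k$ if

$$[g-c]_{k-1,q_k}\le\varepsilon_1,\qquad[g]_{k-1,r+q_k}\le M.$$

Here $M$ is a constant fixed in the course of each induction. By (iii), for small $\bar h$ we may choose $\varepsilon_1$, independently of $M$, so that $(x,z,h_k;g)$ is admissible whenever $x\in\mathcal N_k$ and $|z-x|\le Rh_k$. The $r$-regular pilots form a convex set.

**Lemma A.2** *Let $j\le2$. If $g$ is $r$-regular and $r+j\le N$, then*

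$$[d^jT_k(g,\sigma)(\eta_1,\dots,\eta_j)]_{k,r}\le C\Delta(|\sigma|)\prod_i[\eta_i]_{k-1,r+q_k}.\tag{A.1}$$

*If $g$ is $(r+d)$-regular and $r+d+j\le N$, then*

$$[d^jT_k(g,\sigma)(\eta_1,\dots,\eta_j)]_{k,r}\le C\Delta(\sigma)\prod_i[\eta_i]_{k-1,r+d+q_k}.\tag{A.2}$$

*Proof.* We may use (5.1) with $\lambda=\lambda_k$, because $\lambda_k\le\lambda_{k-1}$, and $h_k\le C_0\lambda_k$ when $q_k\ge1$. On $|z-x|\le Rh_k$, the function $(x-z)/h_k$ is bounded and has first derivatives at most $1/\lambda_k$. For an $r$-regular pilot with $r+j\le N$, the chain rule therefore gives

$$|\partial^a_{x,z}d^j\phi_k(x,z;g)(\eta_1,\dots,\eta_j)|\le Ch_k^{-d}\lambda_k^{-|a|}\prod_i\|\eta_i\|_{r+q_k,\lambda_k},\qquad|a|\le r,\tag{A.3}$$

with norms over $[x,z]$. Differentiate under the integral sign in (1.1). The first inequality of Lemma A.1 gives (A.1). For (A.2), use (A.3) with $r+d$ in place of $r$, the second inequality of Lemma A.1, and $\underline h\le\lambda_k$. □

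Below, the difference between the values at two pilots is bounded by integrating (A.1) or (A.2) along the segment joining them. Since $T_1$ ignores its pilot, we may start with $\hat f_0=f_0=c$. Note that $r_{k-1}=r_k+q_k$, and that $r_k+2d$, $r_k+d+1$ and $r_k+2$ are all at most $N$.

*Step 1: the non-stochastic part.* For small $\bar h+\omega$,

$$[f_k]_{k,r_k+2d}\le C,\qquad[f_k-c]_{k,r_k+d}\le C\omega.\tag{A.4}$$

Assume this for $k-1$. Then $f_{k-1}$ is $(r_k+2d)$-regular, and (A.1) with $j=0$ gives the first bound. By (v), $T_k(c,c)=c$. Hence

$$f_k-c=T_k(f_{k-1},f-c)+\{T_k(f_{k-1},c)-T_k(c,c)\},$$

and (A.1) with $j=0$ and $j=1$ gives the second bound.

*Step 2: the linear part.* For *every* finite signed measure $\nu$,

$$[V_k]_{k,r_k+d}+[\bar W_k]_{k,r_k+d}\le C\Delta(\nu),\qquad[V_k-\bar W_k]_{k,r_k}\le C\omega\Delta(\nu).\tag{A.5}$$

For $V_k$, apply (A.2) to the first term of (4.1) and (A.1) to the second, both with $r=r_k+d$, and use induction. The bound for $\bar W_k$ is the special case $f\equiv c$. Next,

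$$\begin{aligned}V_k-\bar W_k={}&\{T_k(f_{k-1},\nu)-T_k(c,\nu)\}+dT_k(f_{k-1},f-c)(V_{k-1})\\&+\{dT_k(f_{k-1},c)-dT_k(c,c)\}(V_{k-1})+A_k(V_{k-1}-\bar W_{k-1}).\end{aligned}$$

Take $r=r_k$. The first term is $O(\omega\Delta(\nu))$ by (A.2) with $j=1$ and (A.4). The other three have the same bound, by (A.1) with $j=1,2,1$ respectively, (A.4) and induction.

*Step 3: the remainder.* Put $Z_k=\hat f_k-f_k-V_k$. We show by induction that $[Z_k]_{k,r_k}\le C\Delta^2$. With $g=f_{k-1}$ and $V=V_{k-1}$,

$$\begin{aligned}Z_k={}&\{T_k(g+V+Z_{k-1},\mu)-T_k(g+V,\mu)\}\\&+\{T_k(g+V,\nu)-T_k(g,\nu)\}\\&+\{T_k(g+V,f)-T_k(g,f)-dT_k(g,f)(V)\}.\end{aligned}$$

For small $\varepsilon$, the pilots $g$ and $g+V$ are $(r_k+d)$-regular by (A.4) and (A.5). The pilot $g+V+Z_{k-1}$ is $r_k$-regular by the induction hypothesis.

Since $\mu\ge0$, we have $\Delta(|\mu|)=\Delta(\mu)\le c+\omega+\Delta\le C$. Thus (A.1) bounds the first line by $C[Z_{k-1}]_{k-1,r_{k-1}}$. By (A.2), the second line is at most $C\Delta[V]_{k-1,r_{k-1}+d}\le C\Delta^2$. By Taylor's formula and (A.1) with $j=2$, the third line is at most $C\Delta^2$. This completes the induction, and (a) follows with $k=t$.

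*Step 4: second moments.* Each linear term in (A.5), evaluated at $x_0$, has the form $\int G\,d\nu$, where $G(u)$ is its value at a unit mass in $u$. Indeed, $u\mapsto\phi_k(\cdot,u;g)$ is continuous into $C^{r_k}(\mathcal N_k)$ for the pilots concerned, and the bounded operators in (4.1) and (4.3) commute with integration over $u$.

Suppose $|\int G\,d\nu|\le\kappa\Delta(\nu)$ for all $\nu$. Unit masses give $\sup|G|\le\kappa\underline h^{-d}$, and the measure $\operatorname{sign}G(u)\,du$ gives $\int|G|\le\kappa$. Since $G$ vanishes outside $\mathcal N$, for i.i.d. data

$$E\Big(\int G\,d(F_n-f)\Big)^2\le\frac1n\int G^2f\le\frac{C\kappa^2}{n\underline h^d}.\tag{A.6}$$

Together with (A.5), this proves (5.4).

*Step 5: the discrepancy.* There are $O(n^{2d})$ boxes in $\Omega'$ with corners in $n^{-1}\mathbb Z^d$. By Bernstein's inequality, with probability at least $1-n^{-A}$ all of them satisfy

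$$|\nu(I)|\le C\{(|I|\log n/n)^{1/2}+\log n/n\},$$

where $|I|$ is the volume. For small $\bar h$ and large $n$, any box in the definition of $\Delta$ lies between two of these boxes whose volumes differ by $O(1/n)$. The inner one may be empty. Since $F_n$ is monotone and $f$ is bounded on $\Omega'$, we get $\Delta\le C(\delta_n+\delta_n^2)$. This proves (b). □

## Appendix B. Proof of Theorem 5.2

We keep $x_0$, $c$ and $\mathcal N_k$, but now use the unscaled norms $|g|_r=\|g\|_{r,1}$. They are taken over $\mathcal N_{k-1}$ for the inputs of step $k$, and over $\mathcal N_k$ for its outputs. The change of variables in the next proof is the one used for ideal estimators by McKay (1993) and Giné and Sang (2013).

**Lemma B.1** *Let $r\ge1$ and $|g-c|_0<\varepsilon_0$. Suppose either that $|g|_{r+q_k+1}\le M$, or that $K\in C^r$ and $|g|_{r+q_k}\le M$. For small $h_k$ and integers $u,l\ge0$ with $u+l\le r$,*

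$$\Big|T_k(g,\eta)-\sum_{i<l}h_k^i\Gamma_{ki}(g,\eta)\Big|_u\le Ch_k^l|\eta|_{u+l}.\tag{B.1}$$

*We have $\Gamma_{k0}(g,\eta)=\eta$, and $\Gamma_{ki}=0$ for odd $i$. If $\tilde g$ is another such pilot and $u+i\le r$, then*

$$|\Gamma_{ki}(g,\eta)|_u\le C|\eta|_{u+i},\qquad|\Gamma_{ki}(g,\eta)-\Gamma_{ki}(\tilde g,\eta)|_u\le C|g-\tilde g|_{u+i+q_k}|\eta|_{u+i}.\tag{B.2}$$

*Proof.* For $|h|\le h_k$ put

$$\Psi(x,h)=\int_{|v|\le R}Q_k\,K(P_kv+S_k)\,\eta(x+hv)\,dv,$$

with the functionals evaluated at $(x,x+hv,h;g)$. These arguments are admissible for small $h_k$. Since $K$ is even, $\Psi(x,h_k)=T_k(g,\eta)(x)$. By (v), $\Psi(x,0)=\eta(x)$, and the substitution $v\to-v$ shows that $\Psi$ is even in $h$.

We claim that the derivatives of $\Psi$ of order $i\le r$ in $(x,h)$ are bounded by $C|\eta|_i$. If $K\in C^r$, this follows from (5.1) with $\lambda=1$ by differentiation under the integral sign.

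Otherwise, consider the map $v\mapsto y=P_kv+S_k$ on $|v|\le R$. It differs from $v\mapsto\alpha_k(g(x))v$ by $O(h)$ in $C^1$. For small $h_k$ it is therefore a diffeomorphism onto a set containing a fixed neighbourhood of the support of $K$. By (5.1) and the implicit function theorem, its inverse $v(x,h,y)$ is bounded in $C^{r+1}$. Thus

$$\Psi(x,h)=\int K(y)\,Q_k\,\eta(x+hv)\det(\partial_yv)\,dy.\tag{B.3}$$

The claim follows by differentiating (B.3), which leaves $K$ untouched.

Taylor's formula in $h$ now gives (B.1), with coefficients $\partial_h^i\Psi(x,0)/i!$. To identify them for smooth $K$, expand the original integrand in the variables $(z-x,h)=(hv,h)$. Then integrate in $v$, using

$$\int v^aK(Pv+S)\,dv=P^{-d-|a|}\int(y-S)^aK(y)\,dy.$$

The result is (2.1). For general $K$, approximate uniformly by smooth kernels. Both (2.1) and the coefficients obtained from (B.3) converge.

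Finally, (B.2) follows from (2.1) and from (5.1) with $\lambda=1$ and $j=0,1$. □

*Proof of Theorem 5.2(b).* Let $p_k=q_k+1$ under the first smoothness assumption, and $p_k=q_k$ under the second. Put $s_k=s+\sum_{j>k}p_j$, and now start with $f_0=f$. Apply Lemma B.1 successively, with $r=s_k$, $g=f_{k-1}$, $\eta=f$ and $l=0,1$. This gives

$$|f_k|_{s_k}\le C,\qquad|f_k-f|_{s_k-1}\le C\bar h.\tag{B.4}$$

The second bound and $|f-c|_0\le C\bar h$ ensure that $|f_k-c|_0<\varepsilon_0$, as the next step requires.

By (v), the identities $\Gamma_{ki}(g,g)=0$ for $0<i<m_k$ extend from smooth pilots to $f_{k-1}$, as long as $i\le s$. For $u+l\le s$, (B.1) therefore yields

$$|D_k\eta|_u\le Ch_k^l|\eta|_{u+l}\quad(l\le2),\qquad|\iota_k|_u\le Ch_k^l\quad(l\le m_k).\tag{B.5}$$

Iteration of (3.1) gives

$$f_t-f=\sum_{j=1}^tD_t\cdots D_{j+1}\iota_j.\tag{B.6}$$

By (B.5), the $j$th term is at most $C\prod_{k\ge j}h_k^{l_k}$ for any non-negative integers with $l_j\le m_j$, $l_k\le2$ for $k>j$, and $\sum l_k\le s$. Choosing the smallest available factors gives $CH_j^{(s)}$. This handles the terms with $w_j\ge s$.

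Now let $w_j<s$. Define

$$\eta_j=h_j^{-m_j}\iota_j,\quad\eta_k=h_k^{-2}D_k\eta_{k-1},\qquad\zeta_j=\gamma_j,\quad\zeta_k=B_k\zeta_{k-1}\qquad(k>j).$$

Since $w_j+1\le s$, (B.5) gives $|\eta_k|_{2(t-k)+1}\le C$. We claim that

$$|\eta_k-\zeta_k|_{2(t-k)}\le C\bar h,\qquad k=j,\dots,t.\tag{B.7}$$

For $k=j$, (B.1) with $l=m_j+1$ approximates $\eta_j$ by $\Gamma_{j,m_j}(f_{j-1},f_{j-1})$ to this accuracy. By (B.2) and (B.4), both arguments may be replaced by $f$, because $w_j+q_j\le s_{j-1}-1$.

For $k>j$, (B.1) with $l=3$ gives

$$|\eta_k+\Gamma_{k2}(f_{k-1},\eta_{k-1})|_{2(t-k)}\le Ch_k|\eta_{k-1}|_{2(t-k)+3}\le C\bar h.$$

By (B.2), (B.4) and the induction hypothesis, we may replace $f_{k-1}$ by $f$, and then $\eta_{k-1}$ by $\zeta_{k-1}$, at a cost $O(\bar h)$. This proves (B.7).

The $j$th term of (B.6) is thus $H_j\eta_t=H_j\{\beta_j+O(\bar h)\}$, and (5.6) follows. □

*Proof of Theorem 5.2(a).* Let $\pi$ be the Taylor polynomial of $f$ of degree $s$ at $x_0$, and define $\pi_k=T_k(\pi_{k-1},\pi)$. We have $\sup_{\mathcal N}|f-\pi|\le C\bar h^s\omega_s$.

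Apply the result of Appendix A with $\pi$ in place of $f$ and $\mu(dz)=f(z)\,dz$. For small $\bar h$ its hypotheses hold, and it gives

$$|f_t(x_0)-\pi_t(x_0)|\le C\bar h^s\omega_s.$$

The polynomial $\pi$ is smooth, with all derivatives near $x_0$ controlled by the $C^s$ norm of $f$. The proof of part (b) therefore applies to $\pi$ at $x_0$, with $s+1$ in place of $s$. For $w_j\le s$, the coefficient $\beta_j(x_0)$ is the same for $\pi$ and $f$. For $w_j>s$, we have $H_j^{(s+1)}\le\bar h^{s+1}$. Since $\pi(x_0)=f(x_0)$, we obtain (5.5). □

## Appendix C. Proof of Theorem 7.1

Formula (7.3) is (5.6) with $s>\max w_j$, since $\bar hH_t=o(\tau_n)$. Under (7.1) we have $\lambda_k\asymp h_k$. Put

$$W^{\rm ad}=W_t(x_0)-W_t^{\rm id}(x_0)=A_t\bar W_{t-1}(x_0).$$

By (v), $T_k(c',c)=c$ for all constants $c'$ near $c$. Hence every $A_k$ annihilates constants.

*The upper bound.* Let $\eta=\bar W_{t-1}-\bar W_{t-1}(x_0)$. On the ball with centre $x_0$ and radius $Rh_t$, (A.5) and the mean value theorem give

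$$\|\eta\|_{q_t,\lambda_t}\le C(h_t/h_{t-1})\Delta(\nu).$$

By (A.3), $|W^{\rm ad}|=|A_t\eta(x_0)|\le C(h_t/h_{t-1})\Delta(\nu)$ for all $\nu$. Together with (5.3), this proves (7.4). By (A.6) it also gives $W^{\rm ad}=O_p(\tau_nh_t/h_{t-1})$.

By Theorem 5.1 and (7.1), $\hat f_t-f_t-W_t=O_p(\tau_n^2\log n+\omega\tau_n)=o_p(\tau_n)$ at $x_0$. Equivalence therefore means that

$$e_n(x_0)+W^{\rm ad}=o_p(\tau_n).\tag{C.1}$$

If $h_t/h_{t-1}\to0$, this holds exactly when $e_n(x_0)=o(\tau_n)$. It remains to show that (C.1) fails otherwise.

*The lower bound.* Pass to a subsequence along which every ratio $h_t/h_j$ converges, with a positive limit for $j=t-1$. Let $j_0$ be the first index with a positive limit. By (7.1), $h_j\asymp h_t$ for all $j\ge j_0$. By (4.3), $W^{\rm ad}=\int G\,d\nu$, where

$$G=\sum_{j<t}G_j,\qquad G_j(u)=\big(A_t\cdots A_{j+1}K_{h_j/\alpha_j}(\cdot-u)\big)(x_0).$$

By (A.1) and (5.2), $|G_j|\le Ch_j^{-d}$, and $G_j$ vanishes for $|u-x_0|>Ch_j$. Hence $\int G_j^2=o(h_t^{-d})$ for $j<j_0$. The sum $G^*=\sum_{j_0\le j<t}G_j$ is supported within distance $Ch_t$ of $x_0$. We bound its $L^2$ norm from below by computing a moment.

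For smooth $\eta$, the right side of (4.2) is smooth in $(x',h_k)$, by (vi). It is the derivative of $\Psi$ in Lemma B.1 with respect to the pilot, with both the pilot and the integrated function equal to $c$. It is therefore even in $h_k$ and vanishes at $h_k=0$. Consequently

$$|A_k\eta|_r\le Ch_k^2|\eta|_{r+2+q_k}\quad\text{for every }r.\tag{C.2}$$

The coefficient of $h_k^2$ in $A_k\eta$ is $\partial_\theta\Gamma_{k2}(c+\theta\eta,c)|_{\theta=0}$. For smooth $K$ this follows by interchanging derivatives, and in general by approximating $K$ in $C^1$. For $k=t$, (3.4) shows that the coefficient equals $-\Gamma_{t2}(c,\eta)$.

Take $p(u)=|u-x_0|^2$. Then

$$A_tp(x_0)=-\kappa h_t^2+O(h_t^4),\qquad\kappa=\alpha_t^{-2}\int|y|^2K(y)\,dy>0.$$

The function $K_{h_j/\alpha_j}*p-p$ is constant, so $\int G_jp=A_t\cdots A_{j+1}p(x_0)$. By (C.2), this is $O(h_t^4)$ for $j_0\le j<t-1$. Hence

$$\int G^*p=-\kappa h_t^2+O(h_t^4).$$

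The Cauchy–Schwarz inequality on the support of $G^*$ gives $\int(G^*)^2\ge C^{-1}h_t^{-d}$. The terms with $j<j_0$ are negligible in $L^2$, so $\int G^2\asymp h_t^{-d}$.

Now $\int|G|\le C$, and $f\to c$ uniformly on the support of $G$. Thus $\operatorname{Var}W^{\rm ad}\asymp\tau_n^2$. The independent summands of $W^{\rm ad}$ are bounded by $C\tau_n^2=o(\tau_n)$. By Lindeberg's theorem, $W^{\rm ad}$ divided by its standard deviation converges in law to $N(0,1)$. No non-random shift can then make it $o_p(\tau_n)$, and (C.1) fails. □
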